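\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,bm,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bd}{\bm{d}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bep}{\bm{\epsilon}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
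\DeclareMathOperator{\KL}{KL}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf A Sharp Separation Threshold for Oracle Inference in Vector Autoregressive Models on a Growing Spatial Grid}

{\large\bf Abstract}
\end{center}
We consider a vector autoregressive model for $T$ observations of a planar grid with $n$ locations, whose coefficients are constant on unknown subregions. For a fixed grid, Yan, Huang and Genton proved that the coefficients can be estimated with the same normal limit as if the subregions were known. We determine when this oracle limit is attainable as $n$ and $T$ diverge at arbitrary relative rates. Suppose that there are at most $M$ subregions, that their boundaries have total length $O(\sqrt n)$, and that distinct values of a coefficient differ by at least $\delta$. Then the oracle limit for the large subregions is attainable if and only if $\delta\sqrt{nT}/M\to\infty$. The condition has no logarithmic factor, and nothing else is assumed about the shapes. For bounded $M$, the threshold is smaller by a factor $\sqrt{n\log n}$ than the one for exact recovery of the subregions. The estimator runs in polynomial time, and removes the bias due to thin or small subregions by accumulating evidence across spatial scales. We also show that the order $\sqrt n$ for the boundary length cannot be increased.

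\medskip\noindent
{\bf Some key words:} Coefficient homogeneity; Generalized least squares; Lower bound; Multiscale screening; Oracle property; Spatial clusters.

\section{Introduction}
Gridded environmental records often contain many more locations than time points. A convenient description of their dynamics is the Gaussian vector autoregressive (VAR) model
\begin{equation}
\bZ_t=\bA\bZ_{t-1}+\bep_t,\qquad \bep_t\overset{i.i.d.}{\sim}\mathcal{N}_n(\mathbf{0},\bPsi),\qquad t=1,\dots,T,
\label{eq:var}
\end{equation}
with one coordinate for each of the $n$ locations. \citet{Yan21} let each location depend on $K$ lagged neighbors, with coefficients that are constant on subregions. Their main theorem keeps the grid and the coefficients fixed and lets $T\to\infty$. It states that an adaptive fused Lasso recovers the subregions exactly, and that it has the normal limit of the generalized least squares (GLS) estimator that knows them. We call the second property the oracle limit.

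On a growing grid, the usual way to obtain the oracle limit is to prove exact recovery first. This requires the gap $\delta$ between coefficient values to be at least of order $\sqrt{(\log n)/T}$, so that additional locations make the problem harder. However, the coefficient of a large subregion has a standard error of order $(nT)^{-1/2}$, and much smaller gaps are visible in the data.

We find the gap that the oracle limit itself requires. Assume that the boundaries have total length $O(\sqrt n)$, as they do when a map with boundaries of finite length is digitized. If $M$ bounds the number of subregions, then the oracle limit for the large subregions is attainable if and only if
\begin{equation}
\delta\sqrt{nT}/M\to\infty.
\label{eq:main}
\end{equation}
For bounded $M$, the gap need only be large compared with the oracle standard error. If the number of subregions is restricted only by the boundary length, then $M$ is of order $\sqrt n$ and \eqref{eq:main} becomes $T\delta^2\to\infty$. In particular, for a fixed gap, $T$ may diverge arbitrarily slowly relative to $n$.

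The difficulty comes from features that cannot be located. A filament of width $(\delta\sqrt T)^{-1}$ that crosses the grid shifts a pooled estimate by about one standard error. On any square that it crosses, it also shifts the local estimate by only about one local standard error, so no single size of square reveals it. Our main idea is that a boundary of finite length with few pieces must leave such a trace around the same locations at many scales. We add up this evidence, remove a vanishing fraction of the data, and average over the scale at which the removal is done.

Section~\ref{sec:lit} reviews related work. Section~\ref{sec:model} gives the assumptions and the estimator, and Section~\ref{sec:diss} discusses the limitations. The theorems and their proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}
The theorem of \citet{Yan21} adapts the fixed-dimensional arguments of \citet{Zou06} and \citet{Via13}. In growing dimension, \citet{Ke15} obtained oracle properties for homogeneity pursuit in regression, \citet{BM15} for grouped panels, and \citet{Zhu25} for grouped network autoregressions. \citet{And27} recently treated a grouped network VAR with an unknown network, and transferred the error bounds of the oracle to their estimator. These arguments pass through exact recovery of the groups, which is impossible in our model when $T\delta^2=o(\log n)$. \citet{DO21} studied convergence rates for panels in which some units are misclassified, and \citet{Yin23} derived normal limits for growing network autoregressions with node-specific coefficients.

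For piecewise constant signals on graphs, \citet{HR16} and \citet{FG18} bounded the mean squared error of total variation and $\ell_0$ estimators. \citet{Don25} used total variation to pool linear dynamical systems. \citet{MP21} and \citet{Yu21} bounded the number of misassigned vertices. Such bounds do not give the oracle limit, for which the bias from the misassigned locations must be negligible at the scale $(nT)^{-1/2}$.

Oracle limits without exact recovery are known when the boundary has a simple form. \citet{Bai97} and \citet{Han00} obtained them for a change point or a threshold with a shrinking jump. \citet{LW23} considered a smooth spatial border and left out the observations close to its estimate. We also leave out observations, but our boundaries need not be smooth and parts of them cannot be estimated.

Two further ideas are borrowed. That weak evidence about a path in the plane accumulates over scales is known from the detection problems of \citet{AC08} and \citet{BP13}. Our lower bound uses the sparse mixture method \citep{IS03}, and is related to the estimation of a contaminated null distribution \citep{CJ10}. To our knowledge, the threshold \eqref{eq:main}, and the use of multiscale evidence to remove bias at no first-order cost in variance, are new.

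\section{Methodology}\label{sec:model}
\subsection{The Spatial VAR(1) Model on a Growing Grid}
Fix distinct vectors $\bu_1=\mathbf{0},\bu_2,\dots,\bu_K\in\mathbb{Z}^2$. The inner grid is $\Lambda=\{1,\dots,N\}^2$, and the whole grid $\bigcup_k(\Lambda+\bu_k)$ has $n=N^2+O(N)$ sites. We observe $\bZ_0,\dots,\bZ_T$ from the stationary solution of \eqref{eq:var}, where
\[
Z_t(\bs)=\bx_t(\bs)'\bal(\bs)+\epsilon_t(\bs),\qquad
\bx_t(\bs)=\big(Z_{t-1}(\bs+\bu_1),\dots,Z_{t-1}(\bs+\bu_K)\big)',\qquad \bs\in\Lambda,
\]
and $\bal(\bs)=(\alpha_1(\bs),\dots,\alpha_K(\bs))'$. As in \citet{Yan21}, each remaining site follows an AR(1) model with its own coefficient.

A \emph{class} is a level set of one of the fields $\alpha_k$ on $\Lambda$, and a \emph{group} is a connected component of a class in the nearest-neighbor graph. An edge of $\Lambda$ is a \emph{cut edge} if $\bal(\cdot)$ differs at its endpoints. Fix $\kappa\ge1$, $\rho\in(0,1)$ and $B>0$, and let $\mathcal{P}$ be the set of models that satisfy the following conditions, where $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.
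\begin{enumerate}
\item[(A1)] $\|\bA^j\|\le\kappa\rho^j$ for all $j\ge0$.
\item[(A2)] $\bPsi$ belongs to a given family $\mathcal{S}_N$ of covariance matrices with eigenvalues in $[\kappa^{-1},\kappa]$. For every $\varepsilon>0$, this family contains an $\varepsilon N$-net for $\|\cdot\|_F$ whose size is bounded in $N$.
\item[(A3)] There are at most $BN$ cut edges.
\item[(A4)] The $K$ fields have at most $M$ groups in total, and distinct values of any one field differ by at least $\delta$.
\end{enumerate}
Condition (A2) allows a known $\bPsi$, or a Mat\'ern family with unit grid spacing and parameters in a compact set. More generally, it allows all stationary covariances that obey the eigenvalue bounds and are dominated by a fixed square-summable function of the lag.

The quantities $N$, $M$ and $\delta\in(0,\rho]$ depend on $T$, and $N\to\infty$ as $T\to\infty$. By (A3) each field has at most $BN+1$ groups, so we take $K+1\le M\le K(BN+1)$. Condition \eqref{eq:main} says that
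\[
\omega=\delta N\sqrt T/M\to\infty .
\]

For a vector $\ba$ of all inner and boundary coefficients, let $\bA(\ba)$ be the corresponding transition matrix. With $\bG=\var(\bZ_t)$, the information matrix $\bC$ is defined by
\[
\ba'\bC\bb=\tr\{\bPsi^{-1}\bA(\ba)\bG\bA(\bb)'\}.
\]
Let the columns of $\mathbf{E}$ be the indicators of the classes and of the single boundary coefficients. The oracle covariance matrix is $(\mathbf{E}'\bC\mathbf{E})^{-1}/T$. It belongs to GLS with both the classes and $\bPsi$ known. When the groups of each field have distinct values, $\mathbf{E}'\bC\mathbf{E}$ is the matrix $\bC_{\mathcal{A}}$ of \citet{Yan21}. Otherwise our oracle also pools groups with equal values, and is at least as precise as theirs.

\subsection{Parameter Estimation by Multiscale Screening}
The estimator uses the bounds $M$ and $\delta$ and a large integer $L$. Let $T_0=\lfloor T/L\rfloor$. We divide the times into $I_1=\{1,\dots,T_0\}$, $I_2=\{T_0+1,\dots,2T_0\}$ and $I_3=\{2T_0+1,\dots,T\}$, and write $T_3=T-2T_0$.

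For $j\in\mathbb{Z}$, the \emph{squares of level $j$} are the squares of the standard dyadic tiling with side $w_j=\max(1,2^j)$ that lie in $\Lambda$. Put
\[
J=\lfloor\min\{\tfrac14\log_2\omega,\,T\}\rfloor,\quad j_0=\lceil J-\log_2(\delta\sqrt T)\rceil,\quad j_1=j_0+2J,\quad j_2=\lfloor\log_2(N/L)\rfloor .
\]
The squares of levels $j_0$, $j_1$ and $j_2$ are called \emph{base squares}, \emph{pilot squares} and \emph{cells}. The \emph{working levels} are $j_0,\dots,j_0+J-1$. These choices give
\begin{equation}
w_{j_0}\delta\sqrt T\ge2^J,\qquad 2^{j_1}\le2^{1-J}N/M .
\label{eq:scales}
\end{equation}
If $\omega\to\infty$, then $J\to\infty$ and $w_{j_1}=o(N)$. We write $3Q$ for the square in $\mathbb{Z}^2$ with the same center as $Q$ and three times its side.

\begin{tcolorbox}[breakable, enhanced]
\textsc{Algorithm:}
\begin{enumerate}
\item Step I: Coarse grouping
\begin{enumerate}
\item On each pilot square, regress $Z_t(\bs)$ on $\bx_t(\bs)$, pooling its sites and $t\in I_1$. For a cell $P$, let $\tilde\bal_P$ be the coordinatewise median of its pilot estimates. Retain $P$ if a fraction at least $1-L^{-1/2}$ of them are within $\delta/4$ of $\tilde\bal_P$ in the maximum norm.
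\item For each $k$, link two retained cells if the $k$th coordinates of their medians differ by less than $\delta/2$. The components under these links are the estimated classes. Let $\bm{X}_t$ have one column for each estimated class. For a class of field $k$, the column equals $Z_{t-1}(\bs+\bu_k)$ on the class and zero elsewhere.
\item Let $R_t(\bs)=Z_t(\bs)-\bx_t(\bs)'\tilde\bal_P$ on each retained cell $P$, and zero elsewhere. Let $\hat\bPsi$ minimize $\|\mathbf{\Xi}\|_F^2-2T_0^{-1}\sum_{t\in I_1}\bm{R}_t'\mathbf{\Xi}\bm{R}_t$ over $\mathbf{\Xi}$ in the $(N/L)$-net of (A2). Put $\bm{H}_t=\hat\bPsi^{-1}\bm{X}_t$, with rows $\bh_t(\bs)'$.
\end{enumerate}
\item Step II: Screening of the squares inside retained cells
\begin{enumerate}
\item A base square $Q$ \emph{passes} if $\bm{V}_Q=(T_0|Q|)^{-1}\sum_{t\in I_1}\sum_{\bs\in Q}\bx_t(\bs)R_t(\bs)$ has norm at most $\delta/J$. A square \emph{wins the vote} if at least half of its base squares pass.
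\item For $Q$ of working level $j\ge1$, let $\mathcal{K}(Q)$ consist of the squares $\tilde Q$ of working level at least $j$ with $3\tilde Q\cap3Q\ne\emptyset$. Compute
\[
\bm{Y}^{(i)}_Q=\frac{1}{\sqrt{T_0|Q|}}\sum_{t\in I_i}\sum_{\bs\in Q}\bh_t(\bs)R_t(\bs),\qquad
S_Q=\sum_{\tilde Q\in\mathcal{K}(Q)}\bm{Y}^{(1)\prime}_{\tilde Q}\bm{Y}^{(2)}_{\tilde Q}.
\]
\item For $Q$ of working level $j$, set $\chi_Q=1$ if $Q$ and all its ancestors up to the cell win the vote and, when $j\ge1$, also $S_Q\le J^{3/4}$. Otherwise set $\chi_Q=0$.
\item Let $\phi(\bs)$ be the average of $\chi_Q$ over the $J$ working levels, where $Q$ is the square containing $\bs$. Set $\phi=0$ outside the retained cells, and $\bPhi=\mathrm{diag}\{\phi(\bs)\}$.
\end{enumerate}
\item Step III: Weighted estimation of the class values
\[
\hat\bC=\frac1{T_3}\sum_{t\in I_3}\bm{H}_t'\bPhi\bm{X}_t,\qquad
\hat\bth=\hat\bC^{-1}\frac1{T_3}\sum_{t\in I_3}\bm{H}_t'\bPhi\bZ_t .
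\]
\end{enumerate}
\end{tcolorbox}

The vote removes the interiors of wrongly assigned subregions, and $S_Q$ deals with squares that meet a boundary. Multiplying statistics from two time windows is a standard way to estimate a squared mean without knowing the variance. Given the net, all steps take polynomial time.

Theorem~\ref{thm:upper} in the Appendix shows that, under \eqref{eq:main} and with $L$ diverging slowly, this algorithm assigns all but $o(n)$ sites correctly. For classes of size proportional to $n$, it has the oracle limit, and $\hat\bC^{-1}/T$ gives consistent standard errors. Theorem~\ref{thm:lower} shows that no estimator has the oracle limit throughout $\mathcal{P}$ if \eqref{eq:main} fails, and that \eqref{eq:main} is no longer sufficient if $B$ diverges at any rate.

\section{Discussion}\label{sec:diss}
The two conclusions of the theorem of \citet{Yan21} have different thresholds on a large grid. Exact grouping needs a gap of order $\sqrt{(\log n)/T}$, whereas the oracle limit needs a gap of larger order than $M/\sqrt{nT}$. Between the two, inference on large subregions is asymptotically as precise as with known subregions, although the subregions cannot be recovered.

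Our estimator is not the adaptive fused Lasso, and we make no claim about that method in this range. The construction is meant to establish the threshold. Its bias bound is of order $J^{-1/8}$, which decays very slowly, the admissible growth of $L$ is not explicit, and we have not examined it numerically.

We assume a gap between all distinct values of a field, which is stronger than a gap across each cut edge. The results do not cover bounded $T$, inference for small classes, or infill sampling, under which $\bPsi$ becomes ill-conditioned. Adaptation to unknown $M$ and $\delta$ is also left open.

\appendix
\section{Appendix}
Limits are taken as $T\to\infty$ along an arbitrary sequence of models in $\mathcal{P}$, so they are uniform over $\mathcal{P}$. Until Theorem~\ref{thm:lower} we assume $\omega\to\infty$, and $L$ is fixed and sufficiently large unless stated otherwise. Positive constants $c$ depend only on the $\bu_k$, $\kappa$, $\rho$ and $B$, while constants $c_L$ may also depend on $L$. For vectors and arrays, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. By (A1) and (A2), the coefficients are bounded and $\kappa^{-1}\bI\preceq\bG\preceq c\bI$. Also $\|\bA(\ba)\|_F=|\ba|$ and $\|\bA(\ba)\|\le K|\ba|_\infty$.

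\medskip\noindent\textbf{Geometry of the Subregions}:

A square is \emph{pure} if $\bal(\cdot)$ is constant on it. Let $\bal_P$ be a most frequent value of $\bal(\cdot)$ on the cell $P$, and put $\bd(\bs)=\bal(\bs)-\bal_P$ for $\bs\in P$.

\begin{lem}\label{lem:geo}
\begin{enumerate}
\item[(a)] There are at most $c(N/w+M)$ impure squares of side $w$.
\item[(b)] There is a measure $\sigma$ on $\mathbb{Z}^2$ of total mass at most $(B+5)N$ such that $\sigma(3Q)\ge w$ for every impure square $Q$ of side $w\le N/M$.
\item[(c)] At most $BN^2/L$ sites in the cells have $\bd(\bs)\ne\mathbf{0}$.
\end{enumerate}
\end{lem}
\begin{proof}
Give every field a dummy value outside $\Lambda$, which adds $4N$ cut edges. Let $Q$ be impure with side $w$, and suppose that $3Q$ contains fewer than $w$ cut edges. Then one of the top $w$ rows of $3Q$ has no cut edge. The same holds for the bottom $w$ rows, the left $w$ columns and the right $w$ columns. These four lines form a frame around $Q$ on which $\bal(\cdot)$ is constant. For some $k$, a site of $Q$ differs from the frame in field $k$, and its group is enclosed by the frame. Hence $3Q$ always contains $w$ cut edges or a whole group.

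Each site lies in at most nine sets $3Q$ of a given level, which proves (a). For (b), put unit mass at one endpoint of each cut edge, and mass $N/M$ at one site of each group.

For (c), let a cell of side $w\le N/L$ contain $b$ cut edges, and draw two of its sites independently and uniformly. Their values differ with probability at least the fraction of sites with $\bd\ne\mathbf{0}$. They can differ only if the row of the first or the column of the second has a cut edge in the cell, which has probability at most $b/w$. So the cell has at most $wb$ such sites, and we sum over cells.
\end{proof}
Single sites are pure. Thus (a) and \eqref{eq:scales} show that the impure pilot squares have total area $o(N^2)$. Within the cells, they contain all impure squares of lower level.

\medskip\noindent\textbf{Gaussian Quadratic Forms}:

Let $\bm\zeta$ be the standard normal vector formed by $\bG^{-1/2}\bZ_0$ and the $\bPsi^{-1/2}\bep_t$. A random field is \emph{regular} if $\bm f_t=\mathbf{F}_1\bZ_{t-1}+\mathbf{F}_2\bep_t$ for deterministic matrices of norm at most $c$. For regular $f,\tilde f$ and a deterministic array $g$, put
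\[
W(g)=\sum_{t,\bs}g_t(\bs)\big[f_t(\bs)\tilde f_t(\bs)-\E\{f_t(\bs)\tilde f_t(\bs)\}\big].
\]
Let $\F$ be generated by $\bZ_0,\dots,\bZ_{2T_0}$, and put $\bZ_*=\bZ_{2T_0}$. Steps I and II are $\F$-measurable.

\begin{lem}\label{lem:gauss}
\begin{enumerate}
\item[(a)] $\|W(g)\|_6\le c|g|$. The joint cumulant of four such forms is at most $c\max|g|^2\max|g|_\infty^2$ in absolute value, the maxima being over the four arrays.
\item[(b)] Two such forms with arrays $g$ and $\tilde g$ supported at the single times $t$ and $\tilde t$ have covariance at most $c\rho^{|t-\tilde t|}|g||\tilde g|$ in absolute value.
\item[(c)] Let $\bD$ be $\F$-measurable and $W=\sum_{t\in I_3}\bZ_{t-1}'\bD\bZ_{t-1}$. Then
\begin{gather*}
|\E(W\mid\F)-T_3\tr(\bD\bG)|\le c\|\bD\|(|\bZ_*|^2+n),\\
\var(W\mid\F)\le c(T\|\bD\|_F^2+\|\bD\|^2|\bZ_*|^2).
\end{gather*}
If $\bD$ is deterministic, then $\|\E(W\mid\F)-\E W\|_2\le c\|\bD\|_F$.
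\end{enumerate}
\end{lem}
\begin{proof}
Since $\sum_j\|\bA^j\|\le c$, a regular field stacked over time is a linear image of $\bm\zeta$ with norm at most $c$. Hence $W(g)=\bm\zeta'\mathbf{W}\bm\zeta-\tr\mathbf{W}$ for a symmetric matrix with $\|\mathbf{W}\|_F\le c|g|$ and $\|\mathbf{W}\|\le c|g|_\infty$. Diagonalizing $\mathbf{W}$ gives the moment bound. A joint fourth cumulant is a fixed linear combination of traces of products of the four matrices, which gives the rest of (a). Part (b) follows from Isserlis' formula, because the cross-covariance matrices of regular fields have norm at most $c\rho^{|t-\tilde t|}$.

For (c), $\bZ_{2T_0+i}$ has conditional law $\mathcal{N}(\bA^i\bZ_*,\bG-\bA^i\bG\bA^{i\prime})$. Therefore
\[
\E(W\mid\F)-T_3\tr(\bD\bG)=\bZ_*'\bar\bD\bZ_*-\tr(\bar\bD\bG),\qquad \bar\bD=\sum_{0\le i<T_3}\bA^{i\prime}\bD\bA^i,
\]
where $\|\bar\bD\|\le c\|\bD\|$ and $\|\bar\bD\|_F\le c\|\bD\|_F$. This proves the first and last claims. Given $\F$, the stacked vector $(\bZ_{t-1})_{t\in I_3}$ is normal, with mean of norm at most $c|\bZ_*|$ and covariance of norm at most $c$. The variance formula for a Gaussian quadratic form gives the second claim.
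\end{proof}
We also use the Gaussian Poincar\'e inequality in $L^6$ \citep{Pis86}: if $F(\bm\zeta)$ is locally Lipschitz and integrable, then $\|F-\E F\|_6\le c\|\,|\nabla F|\,\|_6$ with an absolute constant.

\medskip\noindent\textbf{Analysis of Step I}:

Put $e=2^J/(w_{j_1}\sqrt T)$, so that $e\le2^{-2J}\delta$. Let $R^0_t(\bs)=\epsilon_t(\bs)+\bx_t(\bs)'\bd(\bs)$ on the retained cells, and zero elsewhere. This is $R_t(\bs)$ with $\bal_P$ in place of $\tilde\bal_P$.

\begin{lem}\label{lem:one}
With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(a)] In every retained cell, $|\tilde\bal_P-\bal_P|_\infty\le e$, and the fraction of sites with $\bd\ne\mathbf{0}$ is at most $2L^{-1/2}$.
\item[(b)] At most $cN^2L^{-1/2}$ sites lie outside the retained cells.
\item[(c)] Two retained cells are linked in field $k$ exactly when their vectors $\bal_P$ agree in coordinate $k$.
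\item[(d)] $\|\hat\bPsi^{-1}-\bPsi^{-1}\|_F\le cNL^{-1/8}$.
\end{enumerate}
\end{lem}
\begin{proof}
On a pure pilot square, the averaged Gram matrix has expectation at least $\kappa^{-1}\bI$, and the averaged score has expectation zero. By Lemma~\ref{lem:gauss}(a), both deviate from their expectations by at most $c_L/(w_{j_1}\sqrt T)$ in $L^2$. So the pilot error exceeds $e$ with probability $o(1)$, uniformly over such squares. There are at most $4L^2$ cells. By Markov's inequality, in every cell all but a fraction $o_p(1)$ of the pilot squares are pure with error at most $e$.

In a retained cell, a fraction at least $1-L^{-1/2}-o_p(1)$ of the pilot squares have these properties and an estimate within $\delta/4$ of the median. Their true values are within $\delta/2+2e<\delta$ of each other, so they coincide by (A4). They form a majority, so the common value is $\bal_P$ and the median is within $e$ of it. This proves (a) and (c).

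Conversely, suppose that at most a fraction $L^{-1/2}/2$ of a cell has $\bd\ne\mathbf{0}$. Then a fraction at least $1-L^{-1/2}/2-o_p(1)$ of its pilot estimates are within $2e$ of the median, and the cell is retained. By Lemma~\ref{lem:geo}(c), the other cells have total area at most $2BN^2L^{-1/2}$. At most $2N^2/L+O(N)$ sites lie in no cell, and (b) follows.

The number of possible sets of retained cells is bounded. Applying Lemma~\ref{lem:gauss}(a) to each, and using (a), (b) and $e\to0$, we get
\[
(T_0N^2)^{-1}\sum_{t\in I_1}|\bm{R}_t-\bep_t|^2\le cL^{-1/2}+o_p(1).
\]
Also $T_0^{-1}\sum_{t\in I_1}\bep_t'\mathbf{\Xi}\bep_t=\tr(\mathbf{\Xi}\bPsi)+o_p(N^2)$ for $\mathbf{\Xi}=\bI$ and for each $\mathbf{\Xi}$ in the net. By the Cauchy--Schwarz inequality, the criterion in Step I(c) is within $\{cL^{-1/4}+o_p(1)\}N^2$ of $\|\mathbf{\Xi}-\bPsi\|_F^2-\|\bPsi\|_F^2$ on the net. Thus $\|\hat\bPsi-\bPsi\|_F\le cNL^{-1/8}$ with probability tending to one, and the eigenvalue bounds give (d).
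\end{proof}

\medskip\noindent\textbf{Analysis of Step II}:

The next lemma is the central step. It says that screening discards little, and that the remaining misassigned sites cause no first-order bias.

\begin{lem}\label{lem:two}
\begin{enumerate}
\item[(a)] With probability tending to one, $\sum_{\bs\in P}\{1-\phi(\bs)\}\le7L^{-1/2}|P|$ for every retained cell $P$.
\item[(b)] $\displaystyle\frac1{N\sqrt T}\sum_{t\in I_3}\sum_{\bs}\phi(\bs)\bh_t(\bs)\bx_t(\bs)'\bd(\bs)\xrightarrow{p}\mathbf{0}$.
\end{enumerate}
\end{lem}
\begin{proof}
Step I has a bounded number of possible outcomes for the retained cells, the estimated classes and $\hat\bPsi$. It therefore suffices to fix one deterministic outcome for each $T$, and to work on the event $\mathcal{E}\in\F$ that it occurs and that the statements of Lemma~\ref{lem:one} hold. We do not condition on $\mathcal{E}$. For the fixed outcome, $R^0$ and the coordinates of $\bx$ and $\bh$ are regular fields, and $\bh$ has at most $4KL^2$ coordinates. All squares below lie in retained cells.

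\smallskip\emph{The vote.}
For a base square $Q$, take the averages of $\bx_t(\bs)R^0_t(\bs)$ and of $\bx_t(\bs)\bx_t(\bs)'$ over $I_1\times Q$. Let $F_Q$ be the sum of the absolute deviations of all their entries from their expectations. By Lemma~\ref{lem:gauss}(a) and \eqref{eq:scales}, $\E F_Q\le c_L2^{-J}\delta$. If $Q$ is pure, with $\bd(\cdot)\equiv\bd$, then on $\mathcal{E}$ and for large $T$,
\begin{equation}
|\bm{V}_Q-\bG_Q\bd|\le F_Q+ce,
\label{eq:base}
\end{equation}
where $\bG_Q\succeq\kappa^{-1}\bI$ is the average of $\var\{\bx_t(\bs)\}$ over $Q$. In particular, if $\bd=\mathbf{0}$, the probability that $\mathcal{E}$ holds and $Q$ fails is at most $c_LJ2^{-J}$.

Now let $Q^*$ be pure, with side $w\ge w_{j_0}$ and $\bd\ne\mathbf{0}$, so that $|\bd|\ge\delta$. Let $\bar F$ be the average of $F_Q$ over its base squares. By \eqref{eq:base}, each of these that passes has $F_Q\ge|\bd|/(2\kappa)$. So winning the vote implies $\bar F\ge|\bd|/(4\kappa)$, whereas $\E\bar F=o(\delta)$. The fields are bounded linear images of $\bm\zeta$, and hence, almost everywhere,
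\[
|\nabla\bar F|\le\frac{c}{T_0w^2}\Big[\sum_{t\in I_1}\sum_{\bs\in Q^*}\{|\bx_t(\bs)|^2+R_t^0(\bs)^2\}\Big]^{1/2}.
\]
The Poincar\'e inequality gives $\|\bar F-\E\bar F\|_6\le c_L/(w\sqrt T)$. Therefore
\begin{equation}
\Pr(\mathcal{E},\ Q^*\text{ wins the vote})\le c_L(w|\bd|\sqrt T)^{-6}.
\label{eq:vote}
\end{equation}

\smallskip\emph{The statistic $S_Q$.}
For $Q$ of working level at least one, define
\[
\bm\mu_Q=\sqrt{T_0/|Q|}\sum_{\bs\in Q}\E\{\bh_t(\bs)\bx_t(\bs)'\}\bd(\bs),\qquad \nu_Q=\sum_{\tilde Q\in\mathcal{K}(Q)}|\bm\mu_{\tilde Q}|^2 .
\]
The family $\mathcal{K}(Q)$ has at most 25 squares at each level. Stack the vectors $\bm{Y}^{(i)}_{\tilde Q}$ over this family and write the result as $\bm\mu+\bm\xi_i+\bm\Delta_i$. Here $|\bm\mu|^2=\nu_Q$, the vector $\bm\xi_i$ is the centered statistic computed with $R^0$, and $\bm\Delta_i$ is the effect of replacing $R^0$ by $R$.

On $\mathcal{E}$, the block of $\bm\Delta_i$ for a square of side $w$ has norm at most $ce(T_0w^2)^{-1/2}\sum_{t,\bs}|\bh_t(\bs)||\bx_t(\bs)|$. This has $L^4$ norm at most $c_Lew\sqrt T=c_L2^Jw/w_{j_1}$. Summing over the working levels gives $\|\,|\bm\Delta_i|1_{\mathcal{E}}\|_4\le c_L$.

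The normalized indicators $|\tilde Q|^{-1/2}1_{\tilde Q}$ of squares of levels $j$ and $\tilde j$ have inner product at most $2^{-|j-\tilde j|}$. Their Gram matrix over $\mathcal{K}(Q)$ thus has norm at most 75. By Lemma~\ref{lem:gauss}(a), $\|\var(\bm\xi_i)\|\le c_L$ and $\|\,|\bm\xi_i|\,\|_4\le c_L\sqrt J$. By Lemma~\ref{lem:gauss}(a) and (b), all fourth cumulants of the coordinates are at most $c_L/T$ in absolute value, as are all covariances between a coordinate of $\bm\xi_1$ and one of $\bm\xi_2$. Expanding fourth moments in cumulants and using $J\le T$, we obtain
\[
\E(\bm\xi_1'\bm\xi_2)^2\le\tr\{\var(\bm\xi_1)\var(\bm\xi_2)\}+c_LJ^2/T\le c_LJ .
\]
Applied to $S_Q=(\bm\mu+\bm\xi_1+\bm\Delta_1)'(\bm\mu+\bm\xi_2+\bm\Delta_2)$, these bounds give
\begin{equation}
\E\{(S_Q-\nu_Q)^21_{\mathcal{E}}\}\le c_L(J+\nu_Q).
\label{eq:energy}
\end{equation}

\smallskip\emph{Proof of (a).}
Fix a retained cell $P$. A failing base square is impure, or pure with $\bd\ne\mathbf{0}$, or pure with $\bd=\mathbf{0}$. The first and third kinds cover a fraction $o_p(1)$ of $P$, and the second at most $2L^{-1/2}$. The maximal squares that lose the vote are disjoint, and more than half of each fails. Hence the vote removes at most a fraction $4L^{-1/2}+o_p(1)$.

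Let $\bar w=2^{j_0+J-1}$. The statistics $S_Q$ are used only if $\bar w\ge2$, and then $\bar w=2^{-J-1}w_{j_1}$. Suppose that $Q$ lies in a pilot square on which $\bd\equiv\mathbf{0}$, farther than $3\bar w$ from its border. Then $\nu_Q=0$, and $\Pr(\mathcal{E},S_Q>J^{3/4})\le c_LJ^{-1/2}$ by \eqref{eq:energy}. At each level, the other squares cover a fraction at most $2L^{-1/2}+o(1)$ of $P$. Averaging over the levels and using Markov's inequality proves (a).

\smallskip\emph{Proof of (b): pure squares.}
The quantity in (b) equals
\begin{equation}
\frac1{JN\sqrt T}\sum_{j=j_0}^{j_0+J-1}\ \sum_{Q\text{ of level }j}\chi_Q\bb_Q,\qquad
\bb_Q=\sum_{t\in I_3}\sum_{\bs\in Q}\bh_t(\bs)\bx_t(\bs)'\bd(\bs).
\label{eq:bias}
\end{equation}
A pure $Q$ contributes only if $\bd\ne\mathbf{0}$ on it. Its cell is then impure, so $Q$ lies in a maximal pure square $Q^*$ whose parent is impure and inside the cell. By Lemma~\ref{lem:geo}(a), there are at most $c(N/w+M)$ such $Q^*$ of side $w$. Since $\chi_Q=1$ requires that $Q^*$ wins the vote, all the squares inside $Q^*$ together contribute at most
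\[
\frac{1\{Q^*\text{ wins the vote}\}}{N\sqrt T}\sum_{t\in I_3}\sum_{\bs\in Q^*}|\bh_t(\bs)||\bx_t(\bs)||\bd| .
\]
The double sum has $L^2$ norm at most $c_LTw^2|\bd|$. By \eqref{eq:vote} and the Cauchy--Schwarz inequality, the expectation of the display on $\mathcal{E}$ is at most $c_L(w/N)(w\delta\sqrt T)^{-2}$. Summing over $Q^*$ and over dyadic $w\ge w_{j_0}$ gives at most
\[
c_L\sum_w\Big(1+\frac{w\delta\sqrt T}{\omega}\Big)(w\delta\sqrt T)^{-2}\le c_L2^{-J}\to0 .
\]

\smallskip\emph{Proof of (b): impure squares.}
These have level at least one, and side $w\le N/M$ by \eqref{eq:scales}. We split $\bb_Q$ into three parts:
\[
\bb_Q=\E\bb_Q+\{\E(\bb_Q\mid\F)-\E\bb_Q\}+\{\bb_Q-\E(\bb_Q\mid\F)\}.
\]
We have $|\E\bb_Q|\le c_Lw\sqrt T|\bm\mu_Q|$. For a site $\bs$, let $\mathcal{C}(\bs)$ be the set of squares of working level at least one with $\bs\in3Q$; it has at most $9J$ members. By Lemma~\ref{lem:geo}(b), the first part contributes to \eqref{eq:bias} at most
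\begin{equation}
\frac{c_L}{JN}\int\sum_{Q\in\mathcal{C}(\bs)}\chi_Q|\bm\mu_Q|\,d\sigma(\bs).
\label{eq:integral}
\end{equation}
Fix $\bs$, and consider the members of $\mathcal{C}(\bs)$ with $\nu_Q\le2J^{3/4}$. If $Q_0$ is one of lowest level, then all of them belong to $\mathcal{K}(Q_0)$. So their values $|\bm\mu_Q|^2$ sum to at most $2J^{3/4}$, and their values $|\bm\mu_Q|$ sum to at most $\sqrt{18}\,J^{7/8}$. For each other member, $|\bm\mu_Q|\le\nu_Q^{1/2}$ and \eqref{eq:energy} give
\[
|\bm\mu_Q|\Pr(\mathcal{E},\chi_Q=1)\le c_L\nu_Q^{1/2}\,\frac{J+\nu_Q}{\nu_Q^2}\le c_LJ^{-1/8}.
\]
Since $\sigma$ has mass $O(N)$, the expectation of \eqref{eq:integral} on $\mathcal{E}$ is at most $c_LJ^{-1/8}\to0$.

Each coordinate of $\bb_Q$ has the form in Lemma~\ref{lem:gauss}(c), with a deterministic matrix of Frobenius norm at most $cw$. The second part therefore has $L^2$ norm at most $c_Lw$. The sides of the impure squares of one working level sum to at most $cN$, by Lemma~\ref{lem:geo}(a). So the second part contributes $O_p(T^{-1/2})$.

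Finally, each coordinate of $J^{-1}\sum_j\sum_{Q\text{ impure}}\chi_Q\bb_Q$ has the form in Lemma~\ref{lem:gauss}(c) with an $\F$-measurable $\bD$. Here $\|\bD\|\le c$, and $\|\bD\|_F^2=o(N^2)$ because the impure squares cover $o(N^2)$ sites. Its conditional variance is $o(TN^2)+O_p(N^2)$, so the third part contributes $o_p(1)$.
\end{proof}

\medskip\noindent\textbf{Asymptotic Properties}:

We match an estimated class of field $k$ with the true class of that field that it overlaps most. For distinct true classes $G_1,\dots,G_q$, let $\bth_G$ be the vector of their values, and $\bS$ the corresponding $q\times q$ block of $(\mathbf{E}'\bC\mathbf{E})^{-1}$. Let $\hat\bth_G$ and $\hat\bS$ be the subvector of $\hat\bth$ and the symmetrized block of $\hat\bC^{-1}$ for the estimated classes matched with them. They are set to zero when undefined.

\begin{thm}\label{thm:upper}
Suppose that $N\to\infty$ and $\delta\sqrt{nT}/M\to\infty$ as $T\to\infty$. There is a sequence $L^*\to\infty$ such that, if $L\to\infty$ and $L\le L^*$, the following hold along every sequence of models in $\mathcal{P}$.
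\begin{enumerate}
\item Grouping: with probability tending to one, the matching is injective, and in each field all but $cnL^{-1/2}$ sites belong to the estimated class matched with their true class.
\item Oracle limit: if $q$ is fixed and $\liminf\min_i|G_i|/n>0$, then
\[
\sqrt T\,\bS^{-1/2}(\hat\bth_G-\bth_G)\xrightarrow{d}\mathcal{N}_q(\mathbf{0},\bI),\qquad \bS^{-1}\hat\bS\xrightarrow{p}\bI,
\]
and the eigenvalues of $n\bS$ are bounded away from zero and infinity.
\end{enumerate}
\end{thm}
\begin{proof}
We first keep $L$ fixed, and work on the $\F$-measurable event on which Lemmas~\ref{lem:one} and \ref{lem:two}(a) hold. The grouping statement then follows from Lemma~\ref{lem:one}(a)--(c). For large $L$, each $G_i$ is matched with exactly one estimated class $\hat G_i$. Below, constants in $O(\cdot)$ may depend on the lower bound for $|G_i|/n$, but not on $L$ or on the number $\eta$ introduced later.

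\smallskip\emph{The oracle direction.}
Put $\langle\ba,\bb\rangle=\ba'\bC\bb/N^2$, with norm $\|\cdot\|_{\bC}$. The eigenvalues of $\bC$ are bounded away from zero and infinity, so $\|\ba\|_{\bC}$ is comparable to $|\ba|/N$. Let $\mathcal{M}$ be the range of $\mathbf{E}$, and $\hat{\mathcal{M}}$ the span of the indicators of the estimated classes. For a deterministic unit vector $\bv\in\mathbb{R}^q$, which may depend on $T$, let
\[
\bm\ell=N^2\sum_iv_i1_{G_i}/|G_i|,\qquad \hat{\bm\ell}=N^2\sum_iv_i1_{\hat G_i}/|\hat G_i| .
\]
Both vectors have bounded entries, and $|\bm\ell-\hat{\bm\ell}|/N=O(L^{-1/4})$. Define $\ba^*\in\mathcal{M}$ and $\hat\ba\in\hat{\mathcal{M}}$ by
\[
\langle\ba^*,\bb\rangle=\bm\ell'\bb/N^2\quad(\bb\in\mathcal{M}),\qquad
\langle\hat\ba,\bb\rangle=\hat{\bm\ell}'\bb/N^2\quad(\bb\in\hat{\mathcal{M}}).
\]
Then $\|\ba^*\|_{\bC}^2=N^2\bv'\bS\bv$. Taking $\bb=\ba^*$ and $\bb=\bm\ell$ bounds this quantity above and below, which proves the claim about $n\bS$. Likewise $\|\hat\ba\|_{\bC}=O(1)$. The variable
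\[
U=\frac1{N\sqrt T}\sum_{t=1}^T\{\bA(\ba^*)\bZ_{t-1}\}'\bPsi^{-1}\bep_t
\]
has mean zero and variance $\|\ba^*\|_{\bC}^2$. It is a quadratic form in $\bm\zeta$ whose matrix has norm at most $c|\ba^*|/(N\sqrt T)\to0$. After diagonalization, Lyapunov's theorem gives $U/\|\ba^*\|_{\bC}\xrightarrow{d}\mathcal{N}(0,1)$.

\smallskip\emph{Comparison of the two spaces.}
The entries of $\bC\ba$ are entries of $\bPsi^{-1}\bA(\ba)\bG$, so $|\bC\ba|_\infty\le c|\ba|_\infty$. The Euclidean projection $\mathbf{\Pi}$ onto $\mathcal{M}$ averages over classes and does not increase $|\cdot|_\infty$. With $\gamma=1/\|\bC\|$,
\[
\ba^*=\gamma\sum_{i\ge0}(\bI-\gamma\mathbf{\Pi}\bC)^i\bm\ell,
\]
and the series converges in $\|\cdot\|_{\bC}$ at a uniform geometric rate. Given $\eta>0$, a partial sum is thus a vector $\ba^\circ\in\mathcal{M}$ with $\|\ba^\circ-\ba^*\|_{\bC}\le\eta$ and $|\ba^\circ|_\infty\le c_\eta$, where $c_\eta\ge1$ does not depend on $L$ or $T$. The same argument gives such a vector $\hat\ba^\circ\in\hat{\mathcal{M}}$ for $\hat\ba$. Put $\varepsilon=\eta+c_\eta L^{-1/8}$, and take $\eta$ and $L$ such that $\varepsilon\le1$.

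We can copy $\ba^\circ$ into $\hat{\mathcal{M}}$, and $\hat\ba^\circ$ into $\mathcal{M}$, by giving matched classes the same value and using zero elsewhere. This changes $O(N^2L^{-1/2})$ coordinates, each by at most $2c_\eta$. Hence each of $\ba^*$ and $\hat\ba$ is within $O(\varepsilon)$ of the other space. By their defining equations, $\langle\ba^*,\hat\ba\rangle$ is within $O(\varepsilon)$ of both $\|\hat\ba\|_{\bC}^2$ and $\|\ba^*\|_{\bC}^2$. It follows that $\|\hat\ba-\ba^*\|_{\bC}=O(\sqrt\varepsilon)$.

\smallskip\emph{The effect of the weights.}
Let $\phi\bb$ be $\bb$ with its coefficients at each site $\bs$ multiplied by $\phi(\bs)$, so that $\bA(\phi\bb)=\bPhi\bA(\bb)$. Elements of $\hat{\mathcal{M}}$ are constant on cells, and Lemma~\ref{lem:two}(a) gives $|\bb-\phi\bb|^2\le7L^{-1/2}|\bb|^2$ for them. For large $L$, the bilinear form
\[
\beta(\ba,\bb)=\tr\{\hat\bPsi^{-1}\bA(\ba)\bG\bA(\phi\bb)'\}/N^2
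\]
therefore satisfies $\beta(\bb,\bb)\ge c\|\bb\|_{\bC}^2$ on $\hat{\mathcal{M}}$. Define the $\F$-measurable vector $\tilde\ba\in\hat{\mathcal{M}}$ by $\beta(\tilde\ba,\bb)=\hat{\bm\ell}'\bb/N^2$ for all $\bb\in\hat{\mathcal{M}}$. By Lemma~\ref{lem:one}(d),
\begin{align*}
\beta(\tilde\ba-\hat\ba^\circ,\bb)={}&\langle\hat\ba-\hat\ba^\circ,\bb\rangle+\langle\hat\ba^\circ,\bb-\phi\bb\rangle\\
&+\tr\{(\bPsi^{-1}-\hat\bPsi^{-1})\bA(\hat\ba^\circ)\bG\bA(\phi\bb)'\}/N^2=O(\varepsilon)\|\bb\|_{\bC}.
\end{align*}
Taking $\bb=\tilde\ba-\hat\ba^\circ$, we conclude that $\|\tilde\ba-\ba^*\|_{\bC}=O(\sqrt\varepsilon)$.

\smallskip\emph{Expansion of the estimator.}
Let $\bth^0$ contain the values of the matched true classes. On the retained cells, $Z_t(\bs)=(\bm{X}_t\bth^0)(\bs)+\bx_t(\bs)'\bd(\bs)+\epsilon_t(\bs)$. By Lemma~\ref{lem:gauss}(c), $\hat\bC/N^2$ differs by $o_p(1)$ from the matrix of $\beta$ in the basis of indicators. That matrix has bounded dimension, and its inverse has norm at most $c_L$ because each estimated class contains a cell. The same lemma shows that $(N\sqrt T)^{-1}\sum_{t\in I_3}\bm{H}_t'\bPhi\bep_t=O_p(1)$. With Lemma~\ref{lem:two}(b), we obtain
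\begin{align}
N\sqrt T\,\bv'(\hat\bth_G-\bth_G)&=\frac{T}{T_3}\,\frac1{N\sqrt T}\sum_{t\in I_3}\{\bPhi\hat\bPsi^{-1}\bA(\tilde\ba)\bZ_{t-1}\}'\bep_t+o_p(1),\label{eq:expand}\\
N^2\bv'\hat\bS\bv&=\hat{\bm\ell}'\tilde\ba/N^2+o_p(1)=\|\ba^*\|_{\bC}^2+O(\sqrt\varepsilon)+o_p(1).\label{eq:se}
\end{align}
Let $\bD=(T/T_3)\bPhi\hat\bPsi^{-1}\bA(\tilde\ba)-\bPsi^{-1}\bA(\ba^\circ)$. It is $\F$-measurable, its operator norm is bounded for fixed $L$ and $\eta$, and
\[
\frac{\|\bD\|_F}{N}=O\Big(\frac1L+\|\tilde\ba-\ba^\circ\|_{\bC}+c_\eta\frac{\|\hat\bPsi^{-1}-\bPsi^{-1}\|_F+\|\bI-\bPhi\|_F}{N}\Big)=O(\sqrt\varepsilon).
\]
By Lemma~\ref{lem:gauss}(c), the martingale sum $(N\sqrt T)^{-1}\sum_{t\in I_3}(\bD\bZ_{t-1})'\bep_t$ has conditional second moment $O(\varepsilon)+o_p(1)$. Replacing $\ba^\circ$ by $\ba^*$ and adding the times in $I_1\cup I_2$ introduces a further term with second moment $O(\eta^2+1/L)$. Thus \eqref{eq:expand} gives
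\begin{equation}
\limsup_{T\to\infty}\Pr\big\{|N\sqrt T\,\bv'(\hat\bth_G-\bth_G)-U|>\varepsilon^{1/4}\big\}=O(\sqrt\varepsilon).
\label{eq:final}
\end{equation}

Choosing $\eta$ small and then $L$ large makes $\varepsilon$ arbitrarily small. For each $L$ and each integer $i$, the remainders that vanish as $T\to\infty$ do so uniformly over $\mathcal{P}$, over $\bv$, and over classes of size at least $n/i$. Choose increasing times $T_L$ after which they are at most $1/L$, except with probability $1/L$, for those $i\le L$ for which $L$ is large enough in the argument above. Put $L^*=\max\{L:T_L\le T\}$. If $L\to\infty$ with $L\le L^*$, then the grouping statement persists, and the errors in \eqref{eq:se} and \eqref{eq:final} tend to zero in probability. The limit law of $U$, the Cram\'er--Wold device and polarization complete the proof.
\end{proof}

For the converse, consider the models in $\mathcal{P}$ in which $\alpha_1$ has a class $G$ that covers at least three quarters of $\Lambda$. Let $\theta_G$ be its value and $\Sigma/T$ its oracle variance. We say that the oracle limit is \emph{attainable} if some statistic $\hat\theta$ satisfies $\sqrt{T/\Sigma}\,(\hat\theta-\theta_G)\xrightarrow{d}\mathcal{N}(0,1)$ along every sequence of such models. Under Theorem~\ref{thm:upper}, the estimate for the largest estimated class of $\alpha_1$ is such a statistic.

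\begin{thm}\label{thm:lower}
Suppose that $N\to\infty$ as $T\to\infty$ and that $\bI\in\mathcal{S}_N$.
\begin{enumerate}
\item If $\delta\sqrt{nT}/M$ does not tend to infinity, the oracle limit is not attainable.
\item Let $M=K+1$, and replace $B$ by any sequence tending to infinity. Then there are gaps $\delta$ with $\delta\sqrt{nT}/M\to\infty$ for which the oracle limit is not attainable.
\item If $T\delta^2=o(\log n)$, the worst-case probability that a procedure recovers the groups exactly tends to zero.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\bPsi=\bI$, and let all coefficients vanish except $\alpha_1$ on $\Lambda$. The sites then carry independent AR(1) series, $\bC$ is diagonal, and $\Sigma=(1-\theta_G^2)/|G|$. Let $\mathbb{P}_\theta$ be the law for $\alpha_1\equiv\theta$.

For part 1, pass to a subsequence on which $\omega$ is bounded. Put $B_0=\min(B,1)/4$, $r=\min(M-K,\lfloor B_0N\rfloor)$ and $w=\lfloor B_0N/r\rfloor$. Place $r^2$ square tiles of area $a=w^2$ in an array with gaps $w$, away from the border of $\Lambda$. Then $r\sqrt a/N$ is bounded away from zero and infinity. Since $r\ge cM$, there is a constant $\mu\ge1$ such that $\delta_1=\mu/\sqrt{aT}\ge\delta$.

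Divide the tiles into $r$ batches of $r$, and choose one tile from each batch, independently and uniformly. For a constant $h>0$, let $\theta=h/(N\sqrt T)$. Set $\alpha_1=\theta-\delta_1$ on the chosen tiles and $\alpha_1=\theta$ on their complement $G$. There are $K+r\le M$ groups and $4rw\le BN$ cut edges, and both values tend to zero. So these models belong to $\mathcal{P}$ for large $T$. Let $\bar{\mathbb{P}}$ be their mixture.

Two centered normal laws with covariances $\bS_1$ and $\bS_0$ have $1+\chi^2=\prod_i(1-\lambda_i^2)^{-1/2}$, if the eigenvalues $\lambda_i$ of $\bS_0^{-1}\bS_1-\bI$ lie in $(-1,1)$. For the AR(1) series with coefficients $\theta-\delta_1$ and $\theta$, comparison of spectral densities gives $|\lambda_i|\le c\delta_1$. The $\chi^2$ divergence for one tile is thus at most $\exp(caT\delta_1^2)=\exp(c\mu^2)$. The likelihood ratio of a batch is an average of $r$ independent likelihood ratios, so its $\chi^2$ divergence is smaller by a factor $r$. Summing over the batches gives
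\begin{equation}
\KL(\bar{\mathbb{P}}\,\|\,\mathbb{P}_\theta)\le\exp(c\mu^2).
\label{eq:kl}
\end{equation}
A site with true coefficient $\alpha=o(1)$ contributes $T(\theta\alpha-\theta^2/2)/(1-\alpha^2)+O(\theta^2)$ to the expectation of $\log(d\mathbb{P}_\theta/d\mathbb{P}_0)$. Adding these contributions to \eqref{eq:kl}, we find
\[
\KL(\bar{\mathbb{P}}\,\|\,\mathbb{P}_0)\le\frac{h^2}{2}-h\mu\frac{r\sqrt a}{N}+\exp(c\mu^2)+o(1).
\]
For a sufficiently large $h$, the upper limit is less than $h^2/2$.

Suppose that the oracle limit were attained. Then $N\sqrt T\hat\theta$ would converge in law to $\mathcal{N}(0,1)$ under $\mathbb{P}_0$. Along a further subsequence with $N^2/|G|\to s^2$, it would converge to $\mathcal{N}(h,s^2)$ under $\bar{\mathbb{P}}$. The divergence of the second limit from the first is at least $h^2/2$. This is a contradiction, because the Kullback--Leibler divergence does not increase on passing to a statistic and is lower semicontinuous under weak convergence.

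For part 2, put $r=\lfloor\min(B/3,\sqrt N/2)\rfloor\to\infty$ and $w=\lfloor N/(4r^2)\rfloor$. The tiles are now $r^2$ vertical strips of width $w$ and height $\lfloor N/2\rfloor$, side by side with gaps $w$ and away from the border. Their area $a$ again makes $r\sqrt a/N$ bounded away from zero and infinity. We also give the value $\theta-\delta_1$ to a fixed row of $2wr^2\le2a$ sites that touches the bottom of every tile. The chosen tiles and this row form a connected comb with connected complement, so there are $K+1$ groups and at most $3rN\le BN$ cut edges. With $\delta=\delta_1=1/\sqrt{aT}$, we have $\omega\ge cr\to\infty$. The row adds a bounded term, independent of $h$, to \eqref{eq:kl}, and it decreases the expectation of $\log(d\mathbb{P}_\theta/d\mathbb{P}_0)$ up to $o(1)$. The same contradiction follows.

Part 3 is a standard application of Fano's inequality. Consider the $N^2$ models with $\alpha_1=\delta$ at one site and zero elsewhere. They have different groups, and each has divergence at most $cT\delta^2$ from $\mathbb{P}_0$. The average probability of exact recovery is therefore at most $(cT\delta^2+\log2)/\log N^2\to0$.
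\end{proof}

\end{document}
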